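# The Limits of Learning Prices from a Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard way to use a sample in online allocation is to learn one price for each of the $m$ resources, and then let every request take its cheapest option. With a $p$-fraction of the input as the sample, the known general analyses need an optimal load of about $m/p$. For restricted assignment, and for algorithms not confined to one price vector, $\mathrm{poly}(\log m)/p$ is enough. Is the factor $m$ an artifact of the analysis? We show that it is not. For load-balancing with vector loads, every algorithm that learns a price vector loses an additive $\Omega(m/p)$, and this is tight. When the optimal load is $\mathrm{poly}(\log m)/p$, it loses a factor of $m^{1/3-o(1)}$. The same construction shows that finding an $\varepsilon$-stationary point of a $1$-Lipschitz stochastic convex function on $\mathbb R^d$ takes $\Omega(d/\varepsilon)$ samples.

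## 1 Introduction

Many online allocation algorithms are steered by a short piece of advice: one number (a weight, a dual variable, or a price) for each resource. With the right vector, each request can be served on its own, in any order, and the outcome is nearly optimal. How much data does it take to learn this vector?

We study the question in the *online algorithms with a sample (AOS)* model of Kaplan et al. [2020, 2022]. An adversary picks an instance $\mathcal I$ of $N$ jobs. The algorithm sees a uniformly random set $S$ of $n=pN$ of them, and must then serve $R:=\mathcal I\setminus S$. Each job has a finite menu of options, and option $o$ has a cost and a load vector $a(o)\in[0,1]^m$. The algorithm turns $S$ into prices $\lambda\in\mathbb R^m_{\ge0}$, and each job takes an option minimizing $\mathrm{cost}(o)+\langle\lambda,a(o)\rangle$. The goal is a small maximum load.

Since Devanur and Hayes [2009], general guarantees for prices that are learned once have had the form

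$$(1+\varepsilon)\,\mathbb E[\mathrm{Opt}(R)]+\widetilde O_\varepsilon(m/p) \tag{1}$$

at best. Argue et al. [2022] objected that such a bound is empty until the optimal load exceeds the number of machines. For proportional weights in the restricted assignment problem they replaced $m$ by $\mathrm{poly}(\log m)$, and they called for further work on the learnability of advice beyond PAC-style bounds. Later algorithms achieve a logarithmic dependence for arbitrary menus [Faw et al., 2026], but they give up the single price vector.

There is reason to expect that one can have both. Good prices minimize a convex function, the LP dual, and stochastic convex minimization needs almost no dependence on the dimension. So can a cleverer algorithm remove the factor $m$ from (1)? We show that no algorithm can.

**Our Contributions.** Our main result (Theorem 2.6) is that for every $q\ge2$ there are instances on $m=q^2(n+1)$ machines where nearly optimal prices exist, but prices learned from $n$ jobs give load $(q-o(1))\,\mathrm{Opt}(R)$. The algorithm may read the sampled menus in full and use unlimited computation. For $p\le1/2$ this has two consequences.

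1. **The bound (1) is tight in $m$ and $p$.** With $q=2$ the optimal load is $\Theta(m/p)$, and learned prices still lose a factor $2-o(1)$. The best previous lower bound we know of is the $\Omega(p^{-1}\log m)$ threshold that holds for all online algorithms [Faw et al., 2026].
2. **Below the threshold the loss is polynomial.** For general $q$ the ratio is
$$\Omega\Big(\big(m/(p\cdot\mathrm{Opt}(R))\big)^{1/3}\Big). \tag{2}$$
When $\mathrm{Opt}(R)\approx p^{-1}\log^2m$ this is $m^{1/3-o(1)}$, while unrestricted AOS algorithms achieve $1+o(1)$. Even with no sample, weights that change over time achieve $O(\log m)$ [Aspnes et al., 1997].

The bounds extend to menus without costs and to the welfare of posted prices (§2.4).

The construction also applies to stochastic convex optimization. For $1$-Lipschitz convex losses on the unit ball, $O(1/\varepsilon^2)$ samples suffice to make the *value* nearly minimal, in any dimension. We show that making the *gradient* small takes $\Omega(d/\varepsilon)$ samples in dimension $d$ (Theorem 3.1).

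These results are information-theoretic. The hard instances are finite, but their menus and numerical precision are enormous, and they come from a compactness argument. They rule out guarantees that, like the logarithmic ones above, do not depend on menu size or precision. They do not cover rules that smooth the jobs' choices by a fixed amount.

**Our Techniques.** Argue et al. compute their weights in few rounds, and spend a fresh part of the sample on each round. We build instances where good prices encode the answers to $\Omega(m)$ rounds of adaptive questions, and where every round provably uses up one sampled job.

The outline follows the attacks on adaptive data analysis by Hardt and Ullman [2014] and Steinke and Ullman [2015]: detect which sample point the algorithm used, and withhold later information from that point. In those attacks a separate analyst keeps secrets and reacts to the answers. Here there is no analyst. The whole attack must be written into the menus, so the algorithm can read it, try every sequence of answers, and backtrack. We need three ideas to handle this.

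First, each round asks for a point between two of the jobs' hidden locations. We arrange that every such point the algorithm can find raises the *score* of a sampled job. Harmless points exist, but they are hidden among decoys that raise all the sampled scores at once. Each decoy is partly visible to other possible samples, whose decoys must then imitate it. We resolve this circularity with a finitely additive distribution on words that absorbs any insertion.

Second, the algorithm is itself forced to announce the score of a typical job. Jobs with a higher score get no information about the next round.

Third, we place the rounds at widely separated scales of cost. A job that minimizes cost plus price then reads the earlier answers off the prices.

### 1.1 Related Work

Prices learned from a sample were analyzed by Devanur and Hayes [2009], Agrawal et al. [2014], Molinaro and Ravi [2014], and more recently Teng and Wang [2026]. Hsu et al. [2016] show that supply $\widetilde O(m/\varepsilon^2)$ suffices for Walrasian prices of indivisible goods to generalize. They also show that the relevant VC dimension is $\Omega(m)$. This limits uniform convergence, but does not limit learning algorithms in general.

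Without the restriction to fixed prices, Ghuge et al. [2025] and Gupta and Molinaro [2026] obtain poly-logarithmic bounds. Faw et al. [2026] show that $\Theta(\log m/(p\varepsilon^2))$ is essentially the right threshold. See Hebbar et al. [2026] for covering problems with a sample.

For stationary points, Foster et al. [2019] build on Allen-Zhu [2018] to get a dimension-free sample bound that is poly-logarithmic in the smoothness. They ask whether smoothness is needed at all. Areces et al. [2026a,b] study the nonsmooth problem. They give dimension-dependent upper bounds, using a random linear tilt, and a lower bound that grows logarithmically with the dimension. Ours grows linearly. Livni [2024] earlier embedded adaptive queries in a convex function, to bound the cost of estimating gradients along the path of gradient descent.

Our basic question is the *interior point* problem of Bun et al. [2015], which cannot be solved privately over an infinite domain. Alon et al. [2019] prove a related impossibility by Ramsey theory. We need a form of hardness that survives when the algorithm can inspect the tracing procedure. The semigroup fact we use (Lemma 2.8) is classical; see Berglund et al. [1989].

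## 2 Load-Balancing with Learned Prices

For a set $U$ of jobs, let $\mathrm{Opt}(U)$ be the least maximum load of a fractional assignment of $U$, ignoring costs. An *algorithm* is any randomized map from its input to its output. We first describe one round of the attack, then combine rounds into a game, and finally turn the game into menus.

### 2.1 Interior Points with Marks

**Definition 2.1 (Table).** *A* table *with type set $P$, length $L$ and height $G$ consists of a* baseline *$b\in\{0,\dots,G\}^L$ and, for each $\tau\in P$, a* location *$\ell_\tau\in[L]$ and a* row *$b_\tau\in\{0,\dots,G\}^L$ with $b_\tau\ge b$. The elements of $[L]$ are* cells*. Cell $c$* marks *$\tau$ if $b_\tau(c)>b(c)$. It is* interior *if $\min_\tau\ell_\tau\le c\le\max_\tau\ell_\tau$.*

An algorithm that knows a few types can find an interior cell, namely one of their locations. The next theorem says that it cannot do so without marking one of those types, although marks are rare.

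**Theorem 2.2 (Hard Tables).** *For all $n\ge1$ and $\eta>0$ there are a finite set $P$, integers $L,G$, and a random table with these parameters such that:*

*(A) every cell marks at most $\eta|P|$ types;*

*(B) for every $T\subseteq P$ with $|T|\le n$, an algorithm that sees only $(\ell_\tau,b_\tau)_{\tau\in T}$ outputs an interior cell that marks no type of $T$ with probability at most $\eta$.*

We defer the proof to Section 2.5.

### 2.2 The Threshold Game

**Definition 2.3 (Threshold Game).** *Fix $q\ge2$. A* game *has* blocks *$j=1,\dots,D$, each with a bound $L_j\ge0$ and an interval $I_j:=[-1,L_j+1]$. An* answer *$u$ gives each block a list of* thresholds *$u_j\in I_j^{\,q-1}$. A* user *$z$ is a list of continuous functions $x_j(z;u)\in[0,L_j]$, where $x_j$ depends on $u$ only through $u_1,\dots,u_{j-1}$.*

*The answer $u$* splits *a set $O$ of users in block $j$ if there are a threshold $t$ of $u_j$ and users $z,z'\in O$ with*
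$$x_j(z;u)-\tfrac18\le t\le x_j(z';u)+\tfrac18 .$$

**Theorem 2.4 (One Sample per Round).** *For all $n,K\ge1$, $q\ge2$ and $\eta\in(0,1)$ there are a game whose blocks form $K$ rounds of $q$ blocks each, and a finite set $Z$ of users, with the following property. One can randomly choose a distribution $\mathcal D$ on $Z$, and sets $O(u)\subseteq Z$ of* ordinary *users, so that:*

*(A) $\mathcal D(O(u))\ge1-\eta$ for every answer $u$;*

*(B) if an algorithm sees $n$ independent users from $\mathcal D$ and outputs $u$, then with probability at least $1-\eta$ there are at most $n$ rounds in which $u$ splits $O(u)$ in every block.*

*Proof.* Let $\varphi(y)$ equal $1$ for $y\le\frac14$, equal $0$ for $y\ge\frac12$, and be linear in between. Each round will use finitely many independent random tables. Given all the tables, a user from $\mathcal D$ is generated by choosing an independent uniform type in each one. Only finitely many users can arise, and they form $Z$.

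**The construction.** The blocks of round $r$ are $(r,0),(r,1),\dots,(r,q-1)$. Each user has a *score* $\sigma_r\ge0$, a continuous function of the answers in earlier rounds, with $\sigma_1=0$. We describe round $r$, dropping $r$ from the notation where possible.

Set $x_{r,0}(z;u):=\sigma_r(z;u)$, and let $L_{r,0}$ be its largest possible value. Write $s_1,\dots,s_{q-1}$ for the thresholds of this block. Let the *history* $h$ be the part of $u$ up to and including this block. It ranges over a compact box, with the $\ell_\infty$ norm.

Only finitely many functions $\sigma_r$ are possible. So we can fix $\rho>0$ such that each $\sigma_r-s_i$ changes by at most $\frac14$ when $h$ moves by at most $4\rho$. Fix a finite set $V$ of histories such that every history is within $\rho$ of $V$.

For each $v\in V$ and $i\in[q-1]$, draw a table from Theorem 2.2 with parameters $n$ and $\eta/(2Kq^2|V|)$. Let $L$ and $G$ be its length and height, and let $\ell_z^{v,i}$ and $b_z^{v,i}$ be the location and row of $z$'s type. None of $\rho,V,L,G$ depends on the outcome of any table. Define

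$$\pi_v(h):=(L+3)\max\Big(0,\frac{\|h-v\|}{\rho}-1\Big),\qquad \alpha_i(z):=\varphi\big(\sigma_r(z;u)-s_i\big).$$

Block $(r,i)$ has bound $L$ and value

$$x_{r,i}(z;u):=\alpha_i(z)\cdot\max_{v\in V}\big(\ell_z^{v,i}-\pi_v(h)\big). \tag{3}$$

Some $v$ has $\pi_v(h)=0$, so the maximum lies in $[1,L]$. Write $t_{i,1},\dots,t_{i,q-1}$ for the thresholds of this block. With $\Gamma:=2q|V|G+1$, set

$$Q_i(z):=\sum_{v\in V}\sum_{k=1}^{q-1}\sum_{c=1}^{L}\varphi\Big(\tfrac12\big|t_{i,k}+\pi_v(h)-c\big|\Big)\,b_z^{v,i}(c),$$

$$\sigma_{r+1}(z;u):=\sigma_r(z;u)+\sum_{i=1}^{q-1}\Big(\alpha_i(z)\,Q_i(z)+(1-\alpha_i(z))\,\Gamma\Big). \tag{4}$$

Say that $u$ *probes* cell $c$ of table $(v,i)$ if $|t_{i,k}+\pi_v(h)-c|<1$ for some $k$. Each $k$ probes at most two cells per table, and only probed cells contribute to $Q_i$. Hence $Q_i\le\Gamma-1$.

Let $O(u)$ consist of the users generated by types that are not marked by any probed cell, in any round. Theorem 2.2(A) and a union bound give (A).

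**What the sample reveals.** Say that $z$ *sees* table $(v,i)$ if $\alpha_i(z)>0$ at some history within distance $2\rho$ of $v$. This depends only on the tables of earlier rounds.

At histories farther from $v$ we have $\pi_v(h)\ge L+3$. There $v$ does not attain the maximum in (3), and contributes nothing to $Q_i$. So if $z$ does not see a table, none of her functions depends on that table. If she does see it, her functions depend on it only through her own location and row.

Let $u$ be the algorithm's answer. For each table $(v,i)$ and each $k$, let $c(v,i,k)$ be $t_{i,k}+\pi_v(h)$ rounded to a nearest integer. Consider the event

> $\mathcal E$: whenever $c(v,i,k)$ is an interior cell of table $(v,i)$, it marks the type of some sampled user who sees that table.

Fix a table and $k$. Condition on all other tables, on all types of the sampled users, and on the algorithm's coins. This fixes the set $T$ of types, in this table, of the sampled users who see it. Now $c(v,i,k)$ is a function of $(\ell_\tau,b_\tau)_{\tau\in T}$, so Theorem 2.2(B) applies. A union bound gives $\Pr[\mathcal E]\ge1-\eta$. Assume $\mathcal E$ from now on.

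**Scores never recover.** Evaluate everything at $u$. By induction on $r$, all ordinary users have the same values $\bar\sigma_r,\bar\alpha_i,\bar Q_i$, where $\bar Q_i$ is computed from the baselines. Define the *excess* of $z$ as $E_r(z):=\sigma_r(z;u)-\bar\sigma_r$. By (4),

$$E_{r+1}(z)-E_r(z)=\sum_i\Big(\alpha_i(z)\,\big(Q_i(z)-\bar Q_i\big)+\big(\bar\alpha_i-\alpha_i(z)\big)\big(\Gamma-\bar Q_i\big)\Big). \tag{5}$$

Rows dominate baselines, so $Q_i(z)\ge\bar Q_i$. If $E_r(z)\ge0$ then $\alpha_i(z)\le\bar\alpha_i$, and every term of (5) is non-negative. Since $E_1=0$, the excess is non-negative and non-decreasing.

**Charging.** Suppose $u$ splits $O(u)$ in every block of round $r$. From block $(r,0)$ we get an $i$ with $|s_i-\bar\sigma_r|\le\frac18$, so $\bar\alpha_i=1$. From block $(r,i)$ we get $k$ and ordinary users $z,z'$ with
$$x_{r,i}(z;u)-\tfrac18\le t_{i,k}\le x_{r,i}(z';u)+\tfrac18 .$$
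Let $v$ attain the maximum in (3) for $z'$. Then $\|h-v\|\le2\rho$, and
$$\ell_z^{v,i}-\tfrac18\le t_{i,k}+\pi_v(h)\le\ell_{z'}^{v,i}+\tfrac18 .$$
Locations are integers, so $c(v,i,k)$ is interior. By $\mathcal E$, it marks a sampled user $z^*$ who sees table $(v,i)$.

Since $z^*$ sees this table, she has $\sigma_r-s_i<\frac12$ at some history within $4\rho$ of $h$. Hence $E_r(z^*)<\frac12+\frac14+\frac18<1$.

The cell $c(v,i,k)$ has weight $1$ in $Q_i$, so $Q_i(z^*)-\bar Q_i\ge1$. Also $\Gamma-\bar Q_i\ge1$ and $\bar\alpha_i=1$. Thus the $i$th term of (5) is at least $1$, and $E_{r+1}(z^*)\ge1$.

The excess of a sampled user reaches $1$ for the first time in at most one round. So there are at most $n$ such rounds. □

### 2.3 The Lower Bound for Load-Balancing

We now turn each user into a job. Fix a game with $D$ blocks, a finite set $Z$ of users, and $\eta<1/(2q)$. Let $\Lambda:=\max_jL_j$. Let $\chi:[0,1]\to\mathbb R$ be continuous and strictly increasing, with
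$$\chi(0)=-\Lambda-2,\quad\chi(\eta)=-\tfrac1{16},\quad\chi(1-\eta)=\tfrac1{16},\quad\chi(1)=\Lambda+2 .$$
Let $H(y):=\int_0^y\chi$. Let $\psi:\mathbb R\to[0,1]$ be the inverse of $\chi$, extended by $0$ and $1$. Let $1/\gamma$ be a large multiple of $q$, and put $\delta:=\gamma^2$. In this subsection $O(\cdot)$ and $o(1)$ refer to $\gamma\to0$, uniformly over users and prices.

**The menus.** There are $qD$ machines $(j,i)$, with $j\in[D]$ and $i\in[q]$. An option $Y$ specifies, for each block $j$, multiples of $\gamma$
$$0=Y_{j,0}\le Y_{j,1}\le\dots\le Y_{j,q-1}\le Y_{j,q}=1 .$$
It puts load $Y_{j,i}-Y_{j,i-1}$ on machine $(j,i)$. For user $z$, the option determines an answer $w$, block by block: $w_{j,i}$ is the point of $I_j$ nearest to $x_j(z;w)+\chi(Y_{j,i})$. The cost of the option is

$$\mathrm{cost}_z(Y):=\sum_{j=1}^D\delta^j\sum_{i=1}^{q-1}\Big(x_j(z;w)\,Y_{j,i}+H(Y_{j,i})\Big).$$

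**From prices to answers.** Given $\lambda$, let $\lambda^*_{j,\cdot}$ be the largest convex sequence lying below $\lambda_{j,1},\dots,\lambda_{j,q}$. Put
$$g_{j,i}:=(\lambda^*_{j,i+1}-\lambda^*_{j,i})/\delta^j ,$$
which is non-decreasing in $i$. Let $u=u(\lambda)$ be the answer in which $u_{j,i}$ is the point of $I_j$ nearest to $g_{j,i}$. Call an option *near-best* for $z$ if its cost plus price is within $\delta^{D+1}$ of the minimum.

**Lemma 2.5 (Response Lemma).** *Every near-best option $Y$ of a user $z$ satisfies*
$$Y_{j,i}=\psi\big(g_{j,i}-x_j(z;u)\big)+o(1)\qquad\text{for all }j\in[D],\ i\in[q-1].$$
*Moreover, for small enough $\gamma$, suppose $u$ does not split a set $O\subseteq Z$ in block $j$. Then one machine of that block receives load at least $1-2\eta$ from every near-best option of every user in $O$.*

*Proof.* Fix $j$. Let $x:=x_j(z;w)$ and $F_i(y):=(x-g_{j,i})\,y+H(y)$. At prices $\lambda^*$, the cost and price terms of block $j$ add up to $\lambda^*_{j,q}+\delta^j\sum_iF_i(Y_{j,i})$. At prices $\lambda$ they are at least this large.

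Let $Y'_i$ be the smallest minimizer of $F_i$ among the multiples of $\gamma$ in $[0,1]$. It is a non-decreasing function of $g_{j,i}$, so $Y'$ is a legal choice for block $j$. It loads machine $(j,i)$ only if $i\in\{1,q\}$ or $g_{j,i-1}<g_{j,i}$. On those machines $\lambda^*=\lambda$.

Replace block $j$ of $Y$ by $Y'$. This does not change the earlier cost terms, or the prices paid in other blocks. It changes the later cost terms by $O(\delta^{j+1})$. Since $Y$ is near-best,
$$\sum_iF_i(Y_{j,i})\le\sum_iF_i(Y'_i)+O(\delta).$$
So each $Y_{j,i}$ minimizes $F_i$ on the grid up to an error $O(\gamma^2)$.

If $Y_{j,i}<1$, comparing it with $Y_{j,i}+\gamma$ gives $\chi(Y_{j,i}+\gamma)\ge g_{j,i}-x-O(\gamma)$. Thus $Y_{j,i}+\gamma\ge\psi(g_{j,i}-x-O(\gamma))$, which also holds if $Y_{j,i}=1$. The symmetric bound and the uniform continuity of $\psi$ give
$$Y_{j,i}=\psi(g_{j,i}-x)+o(1).$$

It follows that $x+\chi(Y_{j,i})$ is within $o(1)$ of the point of $[x-\Lambda-2,\,x+\Lambda+2]$ nearest to $g_{j,i}$. This interval contains $I_j$, so $w_{j,i}=u_{j,i}+o(1)$. This holds in every block. Uniform continuity then gives $x=x_j(z;u)+o(1)$, which proves the first claim.

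For the second claim, each $u_{j,i}$ is either below all the values $x_j(z;u)$, $z\in O$, by more than $\frac18$, or above all of them by more than $\frac18$. These values lie in $[0,L_j]$, so the same holds for $g_{j,i}$. We have $\psi(-\frac18)<\eta$ and $\psi(\frac18)>1-\eta$. So there is an index $i_0$, common to all of $O$, with $Y_{j,i_0-1}\le\eta$ and $Y_{j,i_0}\ge1-\eta$. □

**Theorem 2.6 (Main Theorem).** *Let $N>n\ge1$, $q\ge2$, $\zeta\in(0,1)$ and $m\ge q^2(n+1)$. There is a random instance with $N$ jobs on $m$ machines for which the following hold, however the jobs break ties.*

*(A) Every set $R$ of jobs has $\mathrm{Opt}(R)=|R|/q$, and some price vector gives it maximum load at most $(1+\zeta)|R|/q$.*

*(B) Let any algorithm compute prices from a random sample $S$ of $n$ jobs. With probability at least $1-\zeta$, some machine receives load at least $1-\zeta$ from every job of $R=\mathcal I\setminus S$. The maximum load is then at least $(1-\zeta)\,q\cdot\mathrm{Opt}(R)$.*

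*Proof.* Apply Theorem 2.4 with $K=n+1$ and $\eta=\zeta/(4qN)$. Draw $N$ independent users from $\mathcal D$ and turn them into jobs, with $\gamma$ small. This uses $q^2(n+1)$ machines.

(A) Each job puts total load $1$ on each block of $q$ machines, and it can spread this load evenly. So $\mathrm{Opt}(R)=|R|/q$. To find prices, choose $u$ block by block so that
$$\frac1{|R|}\sum_{z\in R}\psi\big(u_{j,i}-x_j(z;u)\big)=\frac iq .$$
The left side is continuous and non-decreasing in $u_{j,i}$. It is at most $\eta$ at the left end of $I_j$, and at least $1-\eta$ at the right end. So solutions exist, and they increase with $i$. Take the smallest non-negative prices with $\lambda_{j,i+1}-\lambda_{j,i}=\delta^ju_{j,i}$. Then $g=u$, and Lemma 2.5 gives each of these machines load $(1/q+o(1))|R|$.

(B) The map from the sampled users to $u=u(\lambda)$ is an algorithm for the game. With probability at least $1-\eta$, one of the $n+1$ rounds has a block in which $u$ does not split $O(u)$. Given the tables, the jobs of $R$ are independent of $u$. So they are all ordinary with probability at least $1-N\eta$. Lemma 2.5 completes the proof. □

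By averaging, every algorithm fails in this way on some fixed instance. For $p\le\frac12$ and $m=q^2(n+1)$ we have $p\cdot\mathrm{Opt}(R)=(1-p)n/q=\Theta(m/q^3)$, which gives (2).

### 2.4 Load-Balancing: Extensions

**Menus without costs.** All the costs are $o(1)$. Shift them to be non-negative, and treat them as loads on one extra machine. This does not change $\mathrm{Opt}$. A job now simply takes an option of least weighted load $\langle\lambda,a(o)\rangle$.

If the extra machine has positive weight, dividing by that weight returns us to Theorem 2.6. If it has weight zero, let ties favor a smaller load on it. The menus are finite, so this is the same as giving it a small positive weight. Hence the theorem holds for pure load-balancing with this tie-breaking rule.

**Posted prices.** View the machines as goods and the jobs as buyers. Give each option the value $1-\mathrm{cost}$, replace its load vector $a$ by $\zeta\mathbf 1+(1-\zeta)a$, and let buyers decline to buy. Each good has supply $B=(1/q+\zeta)|R|$. Buyers arrive in any order and take their best option that still fits.

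The prices from (A), divided by $1-\zeta$, are $o(1)$ and serve everyone. Now consider learned prices, on the event in (B). While every good has at least a unit left, each purchase uses at least $1-\zeta$ of one fixed good. After that, at most $1/\zeta$ more purchases fit. So at most $B/(1-\zeta)+1/\zeta$ buyers are served.

With $\zeta=|R|^{-1/2}$, this is a fraction $1/q+O(|R|^{-1/2})$ of the optimal welfare. The buyers are i.i.d., so the same bound holds in the prophet model with up to $n/|R|$ samples per buyer.

**A matching upper bound.** Bounds linear in $m$ are known for packing LPs and for indivisible goods (§1.1). For completeness, we record one for arbitrary menus. Let $\mathrm{LP}(U,b)$ ask for a minimum-cost fractional assignment of $U$ with loads at most $b\in\mathbb R^m$.

The costs are *generic* if no such program has two optimal solutions. An arbitrarily small continuous random perturbation makes them generic almost surely. Lemma 2.5 applies to near-best options, so Theorem 2.6 survives such a perturbation.

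**Proposition 2.7.** *Let $\varepsilon,\zeta\in(0,1)$. For generic costs there is an algorithm that, given $S$ and $B\ge\mathrm{Opt}(\mathcal I)$, outputs prices whose maximum load on $R$ is at most*
$$(1+O(\varepsilon))(1-p)B+O\Big(\frac{m+\log(1/\zeta)}{\varepsilon p}\Big)$$
*with probability at least $1-\zeta$.*

The proof is in Appendix A. Averaging the optimal assignments of the sets $R$ shows that $(1-p)\,\mathrm{Opt}(\mathcal I)\le\mathbb E[\mathrm{Opt}(R)]$. So for small constant $\varepsilon$, $p\le\frac12$, and known $\mathrm{Opt}(\mathcal I)$, the optimal additive term in (1) is $\Theta(m/p)$.

### 2.5 Proof of Theorem 2.2

The proof rests on two lemmas about words. Let $W$ be the set of non-empty finite words over an alphabet $\Sigma$. A *mean* is a positive linear functional $\mu$ on the bounded functions $W\to\mathbb R$, with $\mu(1)=1$. We write $\mu_xf(x)$ for $\mu(f)$. Iterated means need not commute, and we never exchange their order. The convolution
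$$(\mu*\nu)(f):=\mu_x\,\nu_y\,f(xy)$$
is associative. The set $M$ of means is convex and weak\* compact. For fixed $\nu$, the map $\mu\mapsto\mu*\nu$ is affine and continuous.

**Lemma 2.8 (Absorption).** *There is a mean $e$ with $e*\mu*e=e$ for every mean $\mu$.*

*Proof.* Call a non-empty closed set $J\subseteq M$ a left ideal if $M*J\subseteq J$. By compactness and Zorn's lemma there is a minimal left ideal $J$. Let $\nu\in J$. The set $M*\nu$ is a left ideal inside $J$, so it equals $J$. In particular $J$ is convex.

By the Markov–Kakutani theorem, the map $\kappa\mapsto\kappa*\nu$ has a fixed point in $J$. Its fixed points in $J$ form a left ideal, so they are all of $J$. Thus $\kappa*\nu=\kappa$ for all $\kappa,\nu\in J$. Take any $e\in J$, and apply this with $\kappa=e$ and $\nu=\mu*e$. □

A *pointer* assigns to each word non-negative weights on its positions, with total at most $1$. Given a pointer, let $f(x,y,x')$ be the weight it puts on the positions of $y$ in the word $xyx'$.

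**Lemma 2.9 (Hiding).** *For every pointer and every mean $\mu$, we have $e_x\,\mu_y\,e_{x'}\,f(x,y,x')=0$.*

*Proof.* Call this quantity $\Phi$. Average over words $x_0y_1x_1\cdots y_kx_k$ with the iterated mean $e_{x_0}\mu_{y_1}e_{x_1}\cdots\mu_{y_k}e_{x_k}$. The weight on $y_j$ is
$$f(x_0y_1\cdots x_{j-1},\;y_j,\;x_j\cdots y_kx_k).$$
By Lemma 2.8, $e*\mu*e*\cdots*\mu*e=e$. Apply this first to the variables after $y_j$, and then to those before it. The average weight on $y_j$ is therefore $\Phi$, for each $j$. The $k$ weights sum to at most $1$, so $\Phi\le1/k$ for every $k$. □

*Proof of Theorem 2.2.* Take $|P|\ge n/\eta$ and $\Sigma:=\mathbb Z_{\ge0}^P$. A *label* is a set $T\subseteq P$ with $|T|\le n$.

**The layout.** We arrange labelled *slots* and single cells from left to right:

- first, one slot for each label;
- then, for each $\tau\in P$ in turn, the *zone* of $\tau$: one slot for each label containing $\tau$, then a single cell whose position is $\ell_\tau$, then again one slot for each label containing $\tau$;
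- last, one more slot for each label.

A *filling* assigns words $w_1,\dots,w_s\in W$ to the slots, in order. It defines an *offset word* over $\Sigma$, as follows. In a slot with label $T$, each letter $\omega$ of the slot's word becomes a cell with offset $\omega(\tau)+1$ for $\tau\in T$, and offset $0$ for the other types. The cell $\ell_\tau$ has offset $1$ for $\tau$ and $0$ for the other types.

Rows will equal the baseline plus the offsets. So each cell marks at most $n$ types, which gives (A). Every interior cell lies in some zone, and every cell in the zone of $\tau$ marks $\tau$. It therefore suffices to keep the algorithm out of the zones of types outside $T$.

The *$T$-view* of a word restricts each letter to $T$ and subtracts the least entry of that restriction. For $T=\emptyset$ it retains only the length. The key property is that a slot with label $T$ has the same $T$-view as the word that fills it.

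A *strategy* maps each label $T$, $T$-view of a word, and list of positions $(\ell_\tau)_{\tau\in T}$ to a distribution on the positions of that word. Its *payoff* on a filling is the sum, over all labels $T$, of the probability that it picks a cell in the zone of a type outside $T$.

**Every strategy fails on some filling.** Fix a strategy. We show that its payoff has average $0$ under $e_{w_1}\cdots e_{w_s}$.

Fix $T$ and a type outside $T$. Let $i<i'$ be the nearest slots with label $T$ on the two sides of that type's zone. By the layout, no cell $\ell_\tau$ with $\tau\in T$ lies between them. Let $y$ be the part of the offset word strictly between these two slots. It is a function of $w_{i+1},\dots,w_{i'-1}$. Let $\mu$ be the mean on $W$ induced by this function and $e_{w_{i+1}}\cdots e_{w_{i'-1}}$.

The strategy's input depends on $w_i,\dots,w_{i'}$ only through the concatenation $w_i\,y\,w_{i'}$. Fix $w_1,\dots,w_{i-1}$, and define a pointer as follows. Given a word $w$, substitute it for the stretch of the offset word from slot $i$ through slot $i'$. The weight of a position of $w$ is the probability that the strategy picks it, averaged by $e_{w_{i'+1}}\cdots e_{w_s}$.

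By Lemma 2.9, the average probability of picking a cell of $y$ is $0$. Now average over $w_1,\dots,w_{i-1}$, and sum over the finitely many labels and zones. The payoff has average $0$, so its infimum over fillings is $0$.

**One distribution defeats all strategies.** The strategies form a product of simplices, which is compact. The payoff on each filling is continuous. So there is a finite set of fillings such that every strategy has payoff below $\eta/2$ on one of them.

These fillings give rise to finitely many inputs, so the minimax theorem for finite games applies. It gives a distribution on these fillings against which every strategy has expected payoff at most $\eta/2$.

**Masking.** Draw a filling from this distribution, and pad its offset word with zero letters to a common length $L$. Let $G_0$ bound all possible offsets. Draw the entries $b(c)$ independently and uniformly from $\{0,\dots,G-G_0\}$. Let $b_\tau$ be $b$ plus the offsets of $\tau$.

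Condition on the filling. Adding the baseline to the offsets of $T$, and adding it to their $T$-view, give distributions within total variation distance $LG_0/(G-G_0+1)$. For large $G$ this is at most $\eta/2$. The second distribution can be generated from the $T$-view alone. So any algorithm is simulated by a strategy up to error $\eta/2$, which proves (B). □

## 3 Stationary Points from a Sample

The loads at given prices form a gradient of the LP dual, so balancing them is a way of making a gradient small. Theorem 2.4 lets the algorithm succeed in only $n$ rounds, however many rounds there are. This gives a lower bound in the Euclidean norm too.

**Theorem 3.1.** *Let $d\ge4$ and $\varepsilon\in(0,\frac13]$. One can randomly choose a distribution over infinitely differentiable, convex, $1$-Lipschitz functions on $\mathbb R^d$, whose expectation $F$ has a minimizer in the unit ball, so that the following holds. If an algorithm gets complete descriptions of at most $d/(100\varepsilon)$ independent draws and outputs $\theta$, then $\|\nabla F(\theta)\|_2>\varepsilon$ with probability at least $\frac45$.*

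*Proof.* Apply Theorem 2.4 with $q=2$, $n=\lfloor d/4\rfloor$, $K=2n$ and $\eta=\frac1{100}$. There are $D=4n\le d$ blocks, and we ignore the remaining coordinates. An option is now a vector $Y\in[0,1]^D$. For each user define
$$f_z(\theta):=\frac2{\sqrt D}\max_Y\Big(\big\langle\theta,Y-\tfrac12\mathbf 1\big\rangle-\mathrm{cost}_z(Y)\Big).$$
This function is convex and $1$-Lipschitz, and it tends to infinity with $\|\theta\|$. The maximizing options are the best options at prices with $\lambda_{j,2}-\lambda_{j,1}=\theta_j$.

Convolve $f_z$ with a smooth probability density supported in the $\ell_1$-ball of radius $\delta^{D+1}$. The result is smooth, convex and $1$-Lipschitz. Its gradient at $\theta$ is an average of vectors $\frac2{\sqrt D}(Y-\frac12\mathbf 1)$ over near-best options $Y$. Let $F_0$ be the expectation of these functions over $z\sim\mathcal D$.

Suppose $\theta$ is computed from $n$ users. With probability at least $1-\eta$, there are at least $K-n=D/4$ blocks in which the ordinary users are not split. In such a block $j$, Lemma 2.5 shows that all ordinary users have $Y_j\le2\eta$, or all have $Y_j\ge1-2\eta$. The other users have mass at most $\eta$, so $|\partial_jF_0(\theta)|\ge(1-6\eta)/\sqrt D$. Hence $\|\nabla F_0(\theta)\|_2\ge0.47$.

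Now let each draw be one of these functions with probability $3\varepsilon$, and the zero function otherwise. Then $F=3\varepsilon F_0$. The expected number of non-zero draws is at most $0.03\,d$. Since $n+1>d/4$, Markov's inequality shows that there are more than $n$ of them with probability at most $0.12$.

Outside that event, the algorithm can be simulated from $n$ users. So with probability at least $0.87$ we have $\|\nabla F(\theta)\|_2\ge1.41\,\varepsilon$.

Finally, only finitely many functions $F$ can arise, and each has a minimizer. Replacing every $f(\theta)$ by $f(C\theta)/C$, for a large constant $C$, moves these minimizers into the unit ball. □

## 4 Conclusions

The linear dependence on the number of resources is a real cost of committing to one price vector, and no way of using the sample avoids it in general. Several questions remain.

Our menus are huge and use fractional loads. We do not know the right bound for packing LPs, for bundles in $\{0,1\}^m$, or for instances of polynomial bit complexity. We also do not know whether the exponent $1/3$ in (2) is tight, or the exact dependence on $\varepsilon$ in (1). Finally, an explicit construction of the tables of Theorem 2.2 would show how much precision the attack needs.

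## A Proofs from Section 2.4

*Proof of Proposition 2.7.* The algorithm perturbs the capacities at random. This tilts the dual objective by a random linear function, a device also used by Areces et al. [2026b]. Put
$$k:=\lceil\varepsilon^{-1}\ln(2m/\zeta)\rceil,\qquad\Delta:=m/\varepsilon,\qquad\beta:=(1+\varepsilon)pB+2k,\qquad\beta':=\beta+\Delta+k .$$
Draw $b$ uniformly from $[\beta,\beta+\Delta]^m$, and output optimal dual prices $\lambda$ for $\mathrm{LP}(S,b)$. We may assume $|R|\ge k$, since otherwise every load is below $k$.

**Feasibility.** Restrict an optimal fractional assignment of $\mathcal I$ to $S$. The Chernoff bound holds for sampling without replacement [Hoeffding, 1963]. So a given machine's load exceeds $\beta$ with probability at most $(1+\varepsilon)^{-2k}\le\zeta/(2m)$. Hence the LP is feasible with probability at least $1-\zeta/2$. Below, all loads are taken to be zero when the relevant LP is infeasible.

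**Adding $k$ jobs.** Let $T$ be a uniformly random $k$-subset of $R$, and let $U:=S\cup T$. Suppose the jobs of $T$ choose options $o=(o_z)_{z\in T}$ at prices $\lambda$, with total load vector $a(o)\in[0,k]^m$. By complementary slackness, adding these choices to the optimum of $\mathrm{LP}(S,b)$ gives an optimum of $\mathrm{LP}(U,b+a(o))$. That optimum is unique.

Let $b'$ be uniform on $[\beta,\beta']^m$. For fixed $o$, the density of $b+a(o)$ is at most $(1+k/\Delta)^m\le\exp(\varepsilon k)$ times that of $b'$. Hence, given $S$ and $T$,
$$\Pr[T\text{ chooses }o]\le\exp(\varepsilon k)\cdot\Pr[\text{the optimum of }\mathrm{LP}(U,b')\text{ assigns }o\text{ to }T].$$

**A moment bound.** Fix a machine. Let $y_z$ be the load that job $z$ puts on it at prices $\lambda$, and let $y'_z$ be its load in the optimum of $\mathrm{LP}(U,b')$. Weighting the last inequality by the product of the loads, and summing over $o$, gives
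$$\mathbb E\prod_{z\in T}y_z\le\exp(\varepsilon k)\;\mathbb E\prod_{z\in T}y'_z\le\exp(\varepsilon k)\,(\beta'/n)^k .$$
The second step holds because $T$ is a uniform $k$-subset of $U$ given $U$ and $b'$, while $|U|=n+k$ and $\sum_{z\in U}y'_z\le\beta'$.

Let $X:=\sum_{z\in R}y_z$. Each $y_z$ is at most $1$, so drawing the elements of $T$ one at a time shows that the left side is at least $\mathbb E\big[(\max(0,X-k)/|R|)^k\big]$. By Markov's inequality,
$$\Pr\Big[X>k+\exp(2\varepsilon)\,\tfrac{1-p}{p}\,\beta'\Big]\le\exp(-\varepsilon k)\le\frac{\zeta}{2m}.$$
A union bound over the machines completes the proof. □
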